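# THE SHAPE OF THE SOLUTION SETS OF GENERALIZED VARIATIONAL INEQUALITIES

Claude

*Autonomous unpublished manuscript*

*Under the hypotheses of Yao, Postolache and Yao, the solution set of a generalized variational inequality need not be convex. We ask which sets occur. In $\mathbb R^d$, $d\ge3$, we characterize the $C^1$ bodies that occur with a Lipschitz transformation $\psi$. We also prove that deciding whether a polyhedron in $\mathbb R^3$ occurs is NP-hard, with or without the Lipschitz requirement.*

**Keywords:** generalized variational inequality, solution set, strongly monotone map, NP-hardness.

**MSC2010:** 47H05, 49J40, 52A30, 68Q17.

## 1. Introduction

Let $\mathcal C\subset\mathbb R^d$ be nonempty, closed and convex. For $\mathcal A\colon\mathcal C\to\mathbb R^d$ and $\psi\colon\mathcal C\to\mathcal C$, write $GVI(\mathcal A,\psi,\mathcal C)$ for the set of points $x\in\mathcal C$ satisfying
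$$\langle\mathcal Ax,\psi(y)-\psi(x)\rangle\ge0,\quad\forall y\in\mathcal C.$$
Inequalities of this type go back to Noor [12]. Yao, Postolache and Yao [15] gave a strongly convergent algorithm for finding a point of
$$\Omega=GVI(\mathcal A,\psi,\mathcal C)\cap GVI(\mathcal B,\psi,\mathcal C).\tag{1}$$
In $\mathbb R^d$, their hypotheses on these data are the following.

- The map $\psi$ is continuous, $\delta$-strongly monotone and onto $\mathcal C$.
- For some $\lambda>0$, $\langle\mathcal Ax-\mathcal Ay,\psi(x)-\psi(y)\rangle\ge\lambda\|\mathcal Ax-\mathcal Ay\|^2$ on $\mathcal C$, and likewise for $\mathcal B$.

We call a nonempty set of the form (1) a *solution set*. It is *regular* if the data can be chosen with $\psi$ Lipschitz. When $\psi$ is the identity, the solution sets are exactly the nonempty closed convex sets. To measure what $\psi$ adds, we ask: *which sets are solution sets?*

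This is a question about images of convex sets under monotone maps. For holomorphic maps in the plane it has a simple classical answer. The images are the close-to-convex domains, which Kaplan [7] recognized by the backward turning of the tangent. Lewandowski [10] showed that they are the domains whose complement is a union of non-crossing rays. For planar optimal transport maps, Chodosh et al. [4] found a turning obstruction; see also [11]. We know of no characterization in higher dimensions.

In this paper we prove the following.

- For $d\ge3$, a $C^1$ body is a regular solution set exactly when every finite subset of its boundary can be moved onto a convex surface without turning any chord by more than a fixed acute angle. An equivalent condition involves only rays attached to the boundary (Theorem 3.1).
- For large boxes in $\mathbb R^3$ with sufficiently shallow pits, there is an exact finite criterion (Theorem 3.2). Minimal obstructions can involve arbitrarily many pits (Corollary 3.1).
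- Recognizing polyhedral solution sets in $\mathbb R^3$ is NP-hard (Theorem 3.3). Thus they admit no polynomial-time analogue of Kaplan's test unless P = NP.

Two ideas are borrowed. The angle condition and its regularizing effect come from Kovalev [9]. The duality between expansive motions and stresses is used as in Connelly, Demaine and Rote [5].

## 2. Notation and Lemmas

We write $\mathbb B$ for the closed unit ball and $N_K$ for the normal cone of a convex set $K$. A *$C^1$ body* is the compact region bounded by a compact connected $C^1$ hypersurface. Its outer unit normal is denoted by $\mathbf n$.

**Lemma 2.1.** *An $\ell$-Lipschitz, $\kappa$-strongly monotone map $b$ on a subset of $\mathbb R^d$, where $0<\kappa\le\ell$, has a $(2\ell^2/\kappa)$-Lipschitz, $(\kappa/2)$-strongly monotone extension to $\mathbb R^d$. The extension is bijective, and its inverse is Lipschitz and strongly monotone.*

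*Proof.* The map $I-\kappa\ell^{-2}b$ is a contraction with constant $(1-\kappa^2/\ell^2)^{1/2}$. Extend it by Kirszbraun's theorem. Bijectivity follows from Banach's fixed point theorem, and the estimates are immediate. □

**Lemma 2.2.** (a) *If $\Omega$ is a solution set, then $K=\psi(\Omega)$ is closed and convex, and $h=\psi^{-1}|_K$ is Lipschitz and strictly monotone.*

(b) *If $K$ is nonempty, closed and convex, and $h\colon K\to\mathbb R^d$ is Lipschitz and strongly monotone, then $h(K)$ is a regular solution set.*

*Proof.* (a) The map $\psi^{-1}$ is $(1/\delta)$-Lipschitz and strictly monotone. The set $K$ consists of the common solutions of the ordinary variational inequalities on $\mathcal C$ for the continuous monotone operators $\mathcal A\psi^{-1}$ and $\mathcal B\psi^{-1}$. It is closed and convex by Minty's lemma [8].

(b) Extend $h$ by Lemma 2.1. Take $\mathcal C=\mathbb R^d$, $\psi=h^{-1}$ and $\mathcal A=\mathcal B=(I-\mathrm{proj}_K)\psi$. □

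**Lemma 2.3.** *Let $K$ be nonempty, compact and convex, and let $h\colon K\to\mathbb R^d$ be continuous and strictly monotone. Then*
$$\mathbb R^d\setminus h(K)=\{h(y)+v:\ y\in K,\ 0\ne v\in N_K(y)\}.$$
*Moreover, $N_K(y)\ne\{0\}$ whenever $h(y)$ is a boundary point of $h(K)$.*

*Proof.* For each $q$, the variational inequality for $h-q$ on $K$ has exactly one solution [8]. So $q$ has exactly one representation $q=h(y)+v$ with $v\in N_K(y)$, which gives the formula. If exterior points $h(y_j)+v_j$ tend to $h(y)$, then uniqueness and compactness give $y_j\to y$. Any cluster point of $v_j/\|v_j\|$ lies in $N_K(y)$. □

A set $K=K_0+\eta\mathbb B$, with $K_0$ compact and convex and $\eta>0$, is called *rounded*. Its outer unit normal $\nu(y)=(y-\mathrm{proj}_{K_0}y)/\eta$ is $(1/\eta)$-Lipschitz on $\partial K$.

A vector $v$ is *outward* at $q\in\partial\Omega$ if $x-tv'\in\operatorname{int}\Omega$ for all $x\in\Omega$ near $q$, all $v'$ near $v$ and all small $t>0$. For a $C^1$ body this means $\langle v,\mathbf n(q)\rangle>0$.

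**Lemma 2.4.** *Let $\Omega$ be compact, let $K$ be rounded, and let $h\colon K\to\operatorname{int}\Omega$ be Lipschitz and strongly monotone. Suppose that, for each $y\in\partial K$, the vector $\nu(y)$ is outward wherever the ray $h(y)+\mathbb R_+\nu(y)$ meets $\partial\Omega$. Then $\Omega$ is a regular solution set.*

*Proof.* At each meeting with $\partial\Omega$, the ray passes from the interior to the exterior. Hence there is exactly one meeting point, $b(y)=h(y)+r(y)\nu(y)$. The positive function $r$ is bounded and has closed graph, so it is continuous.

Suppose $r$ is not Lipschitz. Then there are $y_k,y_k'\to y$ with $t_k=r(y_k)-r(y_k')>0$ and $\|y_k-y_k'\|/t_k\to0$. It follows that $b(y_k')=b(y_k)-t_kv_k$ with $t_k\to0$ and $v_k\to\nu(y)$. Outwardness puts $b(y'_k)$ in $\operatorname{int}\Omega$, a contradiction.

Thus $b$ is Lipschitz. It is strongly monotone because $r(y)\nu(y)\in N_K(y)$. Let $\tilde h$ be its extension from Lemma 2.1. Applying Lemma 2.3 to $h$ and to $\tilde h$, we see that both $\Omega$ and $\tilde h(K)$ have complement $\{b(y)+t\nu(y):y\in\partial K,\ t>0\}$. Now use Lemma 2.2(b). □

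**Definition 2.1** ([9]). *For $0<\varepsilon<1$, a map $g$ is $\varepsilon$-monotone if, on its domain,*
$$\langle x-x',g(x)-g(x')\rangle\ge\varepsilon\|x-x'\|\,\|g(x)-g(x')\|.$$

Suppose that the unit vectors along $b-a$ and $c-b$ differ by at most $\varepsilon$, and let $e$ be the first of them. Then $\langle e,g(b)-g(a)\rangle\ge\varepsilon\|g(b)-g(a)\|$ and $\langle e,g(c)-g(b)\rangle\ge0$. Therefore
$$\|g(b)-g(a)\|\le\varepsilon^{-1}\|g(c)-g(a)\|.\tag{2}$$

The next lemma adapts an argument of [9] to hypersurfaces.

**Lemma 2.5.** *Let $d\ge3$ and let $S$ be the boundary of a $C^1$ body. Every bounded, nonconstant, $\varepsilon$-monotone map $g\colon S\to\mathbb R^d$ is continuous and locally injective.*

*Proof.* Projection onto a tangent plane identifies a small piece of $S$ with an open ball $U$ of dimension $d-1\ge2$, on which $g$ is $(\varepsilon/2)$-monotone. Let $U'$ be the concentric ball with one quarter of the radius. Fix an integer $k\ge4\pi/\varepsilon$, and put $\lambda=2^{-k}$ and $M=(2/\varepsilon)^k$. We claim that, for $a,b,c\in U'$,
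$$\|b-a\|\le\lambda\|c-a\|\ \Longrightarrow\ \|g(b)-g(a)\|\le M\|g(c)-g(a)\|.\tag{3}$$
For $b\ne a$, identify a plane through the three points with $\mathbb C$, with $a=0$. Write $c=\zeta^kb$, where $|\zeta|\ge2$ and $|\arg\zeta|\le\pi/k$. Then $|\arg(\zeta-1)|\le2\pi/k$. So (2), with $\varepsilon/2$, applies to each triple $0,\zeta^jb,\zeta^{j+1}b$, $0\le j<k$. This proves (3).

Let $a\in U'$ and $c_j=a+(\lambda/2)^jv$, with $v\ne0$ small. The sequence $\langle v,g(c_j)\rangle$ is monotone and bounded, so $(\varepsilon/2)$-monotonicity gives $g(c_j)-g(c_{j+1})\to0$. By (3) with centre $c_{j+1}$, we get $g(c_{j+1})\to g(a)$. By (3) with centre $a$, the map $g$ is continuous at $a$.

By (3), a level set of $g$ in $U'$ with at least two points is open. It is also relatively closed. Hence $g$ is either injective or constant on each $U'$. Overlapping pieces are of the same type and $S$ is connected, so $g$ is injective on all of them. □

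## 3. Main results

Consider finitely many rays $x_i+\mathbb R_+\nu_i$ with distinct origins. An *$\varepsilon$-stress* on them consists of numbers $\omega_{ij}=\omega_{ji}\ge0$, not all zero, numbers $\tau_{ij}\ge0$, and vectors $f_{ij}=-f_{ji}$, indexed by $i\neq j$, such that
$$\|f_{ij}-\omega_{ij}(x_i-x_j)\|\le\varepsilon\omega_{ij}\|x_i-x_j\|$$
and
$$F_i:=\sum_{j\ne i}(f_{ij}+\tau_{ij}\nu_i-\tau_{ji}\nu_j)=0\quad\text{for every }i.$$
One may picture struts wedged between the rays, with $\varepsilon$ playing the role of friction. Two rays carry a $0$-stress exactly when they meet, so the absence of stresses strengthens the non-crossing condition of [10].

**Theorem 3.1.** *Let $d\ge3$ and let $\Omega\subset\mathbb R^d$ be a $C^1$ body with boundary $S$. The following are equivalent.*

(i) *$\Omega$ is a regular solution set.*

(ii) *There are $\varepsilon\in(0,1)$ and unit vectors $\nu(x)$, $x\in S$, such that no finite family of the rays $x+\mathbb R_+\nu(x)$ carries an $\varepsilon$-stress.*

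(iii) *There is $\varepsilon\in(0,1)$ such that every finite set $E\subset S$ admits an injective $\varepsilon$-monotone map $g\colon E\to\mathbb R^d$ with $g(E)\subset\partial\operatorname{conv}g(E)$.*

Condition (ii) assumes no continuity of $\nu$. Condition (iii), in which the boundary is taken in $\mathbb R^d$, assumes no bounds on lengths.

*Proof.* For arbitrary vectors $y_i$ we have
$$\sum_i\langle F_i,y_i\rangle=\sum_{i<j}\langle f_{ij},y_i-y_j\rangle+\sum_{i\ne j}\tau_{ij}\langle\nu_i,y_i-y_j\rangle.\tag{4}$$

(i)⇒(ii). Let $\psi$ be $\ell$-Lipschitz and put $K=\psi(\Omega)$. By Lemmas 2.2 and 2.3, we can choose unit vectors $\nu(x)\in N_K(\psi(x))$. With $y_i=\psi(x_i)$, the right side of (4) is at least $(\delta-\varepsilon\ell)\sum_{i<j}\omega_{ij}\|x_i-x_j\|^2$. Hence there is no $\varepsilon$-stress for $\varepsilon<\delta/\ell$.

(ii)⇒(iii). Let $E=\{x_i\}$ have at least two points. Normalize $\sum_{i<j}\omega_{ij}=1$ and drop the equations $F_i=0$. The resulting tuples $(F_i)$ form the sum of a compact convex set and a polyhedral cone. This closed convex set omits $0$, so some $(y_i)$ makes (4) positive on all of it. Consequently
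$$\langle\nu_i,y_i-y_j\rangle\ge0,\qquad\langle x_i-x_j,y_i-y_j\rangle>\varepsilon\|x_i-x_j\|\|y_i-y_j\|.$$
Put $g(x_i)=y_i$.

(iii)⇒(i). We proceed in four steps.

*Step 1: a boundary homeomorphism.* By smoothness and compactness, there is a finite set $E_0\subset S$ such that every $b\in S$ satisfies the hypothesis of (2) with some $a,c\in E_0\setminus\{b\}$. For each finite $E\supset E_0$, translate and dilate the map in (iii) so that $g(E_0)$ contains $0$ and has diameter $1$. By (2), $\|g\|\le1+1/\varepsilon$ on $E$. Choose a unit normal to $\operatorname{conv}g(E)$ at each point of $g(E)$.

Tychonoff's theorem now yields a bounded $\varepsilon$-monotone map $g$ on all of $S$, with $\operatorname{diam}g(E_0)=1$, and unit vectors $u(x)$ such that
$$\langle u(x),g(x)-g(x')\rangle\ge0,\quad\forall x,x'\in S.$$
By Lemma 2.5, $g$ is continuous and locally injective. By invariance of domain, $g(S)$ lies in no hyperplane. Thus $K=\operatorname{conv}g(S)$ is a convex body, and $g\colon S\to\partial K$ is a local homeomorphism of compact manifolds, hence a covering. Since $\partial K$ is simply connected, $g$ is a homeomorphism.

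*Step 2: the exterior.* Let $x,x'\in S$ and $v\in N_K(g(x))$. Taking the inner product of $x'-x-v$ with $g(x')-g(x)$ gives
$$\|x'-x-v\|\ge\varepsilon\|x'-x\|.\tag{5}$$
For $v\neq0$, the open circular cone with vertex $x$, axis $v$ and half-angle $\arcsin\varepsilon$ therefore misses $S$. Being connected and unbounded, it misses $\Omega$. In particular,
$$\langle v,\mathbf n(x)\rangle\ge\varepsilon\|v\|.\tag{6}$$

Consider the map $z\mapsto g^{-1}(\mathrm{proj}_Kz)+z-\mathrm{proj}_Kz$ on $\mathbb R^d\setminus\operatorname{int}K$. It is continuous and proper, and it is injective because $g^{-1}$ is strictly monotone. It sends $\partial K$ onto $S$, and $\mathbb R^d\setminus K$ into the connected set $\mathbb R^d\setminus\Omega$. The image of $\mathbb R^d\setminus K$ is open by invariance of domain and relatively closed by properness. Hence
$$\mathbb R^d\setminus\Omega=\{x+v:\ x\in S,\ 0\ne v\in N_K(g(x))\}.\tag{7}$$

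*Step 3: an extension to the interior.* Take a smooth compactly supported field $V$ with $\|V\|\le1$ and $\langle V,\mathbf n\rangle>0$ on $S$. Fix $\eta>0$ so small that the following hold:

- $\Phi=I-\eta V$ is a diffeomorphism of $\mathbb R^d$, and $\Omega'=\Phi(\Omega)\subset\operatorname{int}\Omega$;
- $g\circ\Phi^{-1}$ is $(\varepsilon/2)$-monotone on $\partial\Omega'$;
- $\|\mathbf n(x)-\mathbf n(x')\|<\varepsilon$ whenever $x,x'\in S$ and $\|x-x'\|\le\eta/\varepsilon$.

The map $b=\Phi\circ g^{-1}\colon\partial K\to\partial\Omega'$ is strictly monotone. Every monotone operator has a maximal monotone extension whose domain lies in the closed convex hull of the original domain [3, Chapter II]. Applying this to $b^{-1}$, we obtain a maximal monotone extension $T$ of $b$ with bounded range. We claim that
$$y\in K,\quad q\in\bigl(Ty+N_K(y)\bigr)\setminus\Omega'\quad\Longrightarrow\quad y\in\partial K,\quad q-b(y)\in N_K(y).\tag{8}$$

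Indeed, (7) for $\Omega'$ gives $q=b(y_1)+v$ with $0\ne v\in N_K(y_1)$. Monotonicity of $T+N_K$, applied to $(y,q)$ and $(y_1,b(y_1))$, gives $\langle v,y-y_1\rangle\ge0$. So $v$ is also normal to $K$ at $y_2=(y+y_1)/2$. Comparing $(y,q)$ with $(y_2,b(y_2)+v)$, we get
$$\langle b(y_1)-b(y_2),y_2-y_1\rangle\ge0.$$
Hence $y_1=y_2=y$, which proves (8). In particular, $T(\operatorname{int}K)\subset\Omega'$.

*Step 4: regularization.* Choose rounded sets $K_j\subset\operatorname{int}K$ converging to $K$ in the Hausdorff metric. The Yosida approximation $T_\lambda$ is Lipschitz and monotone, and $T_\lambda y\in T(y-\lambda T_\lambda y)$. Since $T$ has bounded range, we can choose $\lambda_j\downarrow0$ so that $h_j=T_{\lambda_j}+\lambda_jI$ maps $K_j$ into $\operatorname{int}\Omega$.

It suffices to show that Lemma 2.4 applies for some $j$. Otherwise there are $y_j\in\partial K_j$, with unit normals $\nu_j$, and $t_j>0$ such that
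$$q_j=h_j(y_j)+t_j\nu_j\in S,\qquad\langle\nu_j,\mathbf n(q_j)\rangle\le0.$$
All these sequences are bounded, and $T$ has closed graph. Along a subsequence we obtain $y\in K$, a unit vector $\nu\in N_K(y)$, and $q\in S\cap(Ty+N_K(y))$ with $\langle\nu,\mathbf n(q)\rangle\le0$.

By (8), $y=g(x)$ and $q=x-\eta V(x)+v$ for some $x\in S$ and $v\in N_K(y)$. By (5), $\|q-x\|\le\eta/\varepsilon$. Then (6) gives
$$\langle\nu,\mathbf n(q)\rangle>\langle\nu,\mathbf n(x)\rangle-\varepsilon\ge0,$$
a contradiction. □

**Remark 3.1.** The uniformity of $\varepsilon$ is essential. Any single finite set satisfies (iii) with some $\varepsilon>0$, by projection onto a generic line.

**Remark 3.2.** The bodies described by Theorem 3.1 include every $C^1$ body with $\langle x,\mathbf n(x)\rangle>0$ on its boundary: use Lemma 2.4 with $h=I$ and a small ball $K$. They are also Hausdorff dense among all compact solution sets $h(K)$. To see this, extend $h+\eta I$ by Lemma 2.1, mollify it, and apply it to a smooth convex body close to $K$.

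We now turn to polyhedra in $\mathbb R^3$. For $p,m\in\mathbb R^2$, the ray with *base* $p$ and *slope* $m$ is $\{(p+tm,t):t\ge0\}$. A finite family of such rays is *loose* if there are affine functions $\varphi_i$ on $\mathbb R^2$, with gradients $w_i$, such that
$$\langle w_i-w_j,p_i-p_j\rangle>0,\qquad\varphi_i(m_i)\ge\varphi_j(m_i)\qquad(i\ne j).\tag{9}$$
Write $\varphi_i(m)=\langle y_i,(m,1)\rangle$ with $y_i\in\mathbb R^3$. Then (9) says that
$$\langle a-b,y_i-y_j\rangle>0\quad\text{for all $a$ on ray $i$ and $b$ on ray $j$.}\tag{10}$$

Let $p_1,\dots,p_N\in\mathbb R^2$ be distinct, and let $Q_1,\dots,Q_N$ be convex polygons with nonempty interior. For $R>\max\|p_i\|$ and $\rho>0$, define the *pitted box*
$$\Omega_{R,\rho}=\bigl([-R,R]^2\times[-R,\rho]\bigr)\setminus\bigcup_i\{(p_i+tm,t):\ t>0,\ m\in\operatorname{int}Q_i\}.$$
A *loose selection* is a choice of slopes $m_i\in\operatorname{int}Q_i$ for which the rays with bases $p_i$ are loose.

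**Theorem 3.2.** (a) *If $\Omega_{R,\rho}$ is a solution set, then a loose selection exists.*

(b) *If a loose selection exists, then $\Omega_{R,\rho}$ is a regular solution set for all sufficiently large $R$ and $1/\rho$.*

(c) *There is a polynomial $\chi$ with the following property. If the data and a loose selection are rational, of total bit length at most $s$, then $R,1/\rho\ge2^{\chi(s)}$ suffices in* (b).

*Proof.* Put $x_i=(p_i,0)$.

(a) Let $y_i=\psi(x_i)$ and $K=\psi(\Omega_{R,\rho})$. By Lemma 2.3, there is $0\ne v_i\in N_K(y_i)$, and $x_i+tv_i\notin\Omega_{R,\rho}$ for $t>0$. So $v_i$ is a positive multiple of $(m_i,1)$ with $m_i\in\operatorname{int}Q_i$. The normal cone inequality and strong monotonicity of $\psi$ give (9).

(b) Let $\nu_i$ be the unit vector along $(m_i,1)$, and put
$$K=\operatorname{conv}\{y_i\}+\eta\mathbb B,\qquad z_i=y_i+\eta\nu_i.$$
By (9), $z_i\in\partial K$ and $\nu(z_i)=\nu_i$. Fix $\eta$ so small that the horizontal parts $w_i'$ of the $z_i$ still satisfy the strict inequalities in (9). By Lemma 2.1, the map $w_i'\mapsto p_i$ extends to a Lipschitz, $\kappa$-strongly monotone map $P$ of $\mathbb R^2$, for some $\kappa>0$. Let $M$ exceed the greatest height of $K$ by $1$, and define
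$$h(w,t)=(P(w),\rho(t-M)).$$
This map is Lipschitz and strongly monotone. For $\rho\le1$ and large $R$, it sends $K$ into the interior of the box and strictly below the pits. For small $\rho$, the closed pits are disjoint and avoid the side walls.

Let $q=h(y)+t\nu(y)$ be a boundary point of $\Omega_{R,\rho}$, where $y\in\partial K$ and $t>0$. If $q$ lies in no closed pit, then $\nu(y)$ is outward by convexity of the box.

Suppose that $q$ lies in the $i$th closed pit. Let $w$ be the horizontal part of $y$, and let $C$ denote constants independent of $R$ and $\rho$. Then
$$\kappa\|w-w_i'\|^2\le\langle h(y)-h(z_i),y-z_i\rangle\le\langle q-h(z_i),y-z_i\rangle\le C\rho.$$
The ray rises, so $y$ is the highest point of $K$ over $w$. Near $w_i'$, the upper surface of $K$ lies between the upper hemisphere of $y_i+\eta\mathbb B$ and its nonvertical tangent plane at $z_i$. Hence $\|y-z_i\|\le C\sqrt\rho$, and so $\|\nu(y)-\nu_i\|\le C\sqrt\rho$.

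For small $\rho$, the vector $\nu(y)$ therefore lies in the open cone that defines the pit. Every vector of this cone is outward at $q$, also when $q$ is on the rim. Lemma 2.4 applies.

(c) After scaling, the strict inequalities in (9) can be replaced by "$\ge1$". A feasible rational linear system has a solution of polynomial bit length [14]. For this solution, each of the following can be bounded by $2^{\mathrm{poly}(s)}$:

- $\|y_i\|$ and $1/\eta$;
- $1/\kappa$ and the Lipschitz constant of $P$, by Lemma 2.1;
- the reciprocals of $\|p_i-p_j\|$, of $\operatorname{dist}(m_i,\partial Q_i)$, and of the vertical component of $\nu_i$.

The constants and thresholds in (b) are polynomially bounded in these quantities and the magnitudes of the data. □

**Corollary 3.1.** *For every $N\ge3$ there is a box with $N$ pits which is not a solution set, but which becomes a regular solution set when any one pit is filled.*

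*Proof.* Identify $\mathbb R^2$ with $\mathbb C$, put $\zeta=e^{2\pi i/N}$, and choose
$$\frac\pi2+\frac\pi N<\beta<\frac\pi2+\frac\pi{N-1}.$$
Let $p_j=\zeta^j$, and let $Q_j$ be a small square centred at $m_j=e^{i\beta}\zeta^j$.

The half-line $1+te^{i\beta}$, $t>0$, has two points of equal modulus with arguments $\beta-\pi/2\pm\pi/N$. Hence the horizontal projections of rays $j$ and $j+1$ cross transversally, with ray $j$ above ray $j+1$. This persists for all slopes in small squares. By (10), looseness would make the third coordinate of $y_j$ decrease strictly around the cycle. So no loose selection exists.

Now put $w_j=e^{-i\pi/(N-1)}m_j$. These vectors satisfy the strict inequalities in (9). Rotation through $\pi/(N-1)$ is $(N-1)$-cyclically monotone [1, 2]. Hence any $N-1$ of the pairs $(w_j,m_j)$ form a cyclically monotone set, and lie in the subdifferential of a convex function $k$ [13, Theorem 24.8]. On these indices, $\varphi_j(m)=\langle w_j,m\rangle-k(w_j)$ satisfies (9). Apply Theorem 3.2. □

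The hardness proof rests on the next lemma. It says that two nearly crossing rays span a membrane which a third ray cannot pierce.

**Lemma 3.1.** *Let $\mu,\vartheta>0$. Suppose that three rays satisfy*
$$\|p_1-p_2+\mu(m_1-m_2)\|\le\mu\vartheta,\tag{11}$$
*and that, for $k=1,2$, the triangle with vertices $m_1-m_3$, $m_2-m_3$, $p_k-p_3$ contains $2\vartheta\mathbb B$. Then the rays are not loose.*

*Proof.* Suppose (9) holds, scaled so that $\|w_1-w_2\|=1$. By (9) and (11),
$$(\varphi_1-\varphi_2)(m_1)+(\varphi_2-\varphi_1)(m_2)=\langle w_1-w_2,m_1-m_2\rangle<\vartheta,$$
and both terms on the left are nonnegative. For $k=1,2$, the function $\varphi_3-\varphi_k$ is therefore less than $\vartheta$ at $m_1$ and $m_2$, and it is nonnegative at $m_3$. Also $\langle w_3-w_k,p_k-p_3\rangle<0$.

Thus $\langle w_3-w_k,\cdot\rangle<\vartheta$ on the $k$th triangle, so $\|w_3-w_k\|<1/2$. This contradicts $\|w_1-w_2\|=1$. □

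**Theorem 3.3.** *It is NP-hard to decide whether a rational polyhedron in $\mathbb R^3$ is a solution set. The same holds for regular solution sets. Both statements remain true for boxes with disjoint pyramidal pits.*

*Proof.* We reduce from 3-SAT [6]. Let the formula have $n$ variables and $n'$ clauses, each involving three distinct variables. Let $L$ be the larger of $(10n+20)^2+n'$ and a sufficiently large absolute integer. The constant $c>0$ and all implied constants below are absolute. Put
$$\sigma=L^{-4},\qquad\theta=L^{-6},\qquad\alpha=L^{-14},\qquad\mu=L^{-17}.$$
In the plane of slopes, let $\Pi(x)=(x,-x^2)$, and let $H(x,z)=z+x^2$ be the height above this parabola. Assign the abscissas $10i\pm3$ to the two literals of variable $i$. Define
$$f_s^\pm=\bigl((s\pm1)\sigma,\,-(s+2)^2\sigma^2\bigr),\qquad a_i^\pm=(10i\pm2,\,0),$$
where $s$ runs over the integers with $1\le s\sigma\le10n+10$. We use the following rays.

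| Ray | Level $\beta$ | Base | Nominal slopes |
|---|---|---|---|
| floor $(s,\pm)$ | $-s$ | $(0,-s)-\mu f_s^\pm$ | $f_s^\pm$ |
| variable $i$ | $i$ | $(0,i)$ | segment $[\Pi(10i-4),\Pi(10i+4)]$ |
| helper $(i,\pm)$ | $i$ | $(0,i)-\mu\bigl(a_i^\pm-\Pi(10i\pm4)\bigr)$ | $a_i^\pm$ |
| clause $j$ | $n+j$ | $(0,n+j)$ | triangle on the points $\Pi(x)$ of its literals |

For each ray, the polygon $Q$ is its set of nominal slopes plus $[-\theta,\theta]^2$. There are $O(L^5)$ rays. Their bases are distinct and equal $(0,\beta)+O(\mu L)$, and all slopes are $O(L)$.

*A loose selection gives a satisfying assignment.* Let $m=(x,z)$ be the selected slope of a variable or clause ray of level $\beta$. Let $s$ be an integer nearest to $x/\sigma$.

Suppose that $z\le-(s+2)^2\sigma^2-\sigma$. The triangle with vertices $f_s^\pm-m$ and $(0,-s-\beta)$ then contains $(0,\pm\sigma)$ and $(\pm c\sigma/L,0)$. So it contains a disc about $0$ of radius of order $L^{-5}$. For the two rays of floor $s$ and the given ray, the triangles in Lemma 3.1 differ from this one by $O(L^{-6})$. Also, (11) holds with $\vartheta=O(L^{-6})$. This contradicts looseness.

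Hence $H(m)\ge-O(L\sigma)$. The slope $m$ lies within $2\theta$ of a convex combination $\bar m=\sum_k\lambda_k\Pi(x_k)$ of its nominal vertices. Since the $x_k$ are distinct integers,
$$H(\bar m)=-\sum_{k<l}\lambda_k\lambda_l(x_k-x_l)^2\le-\tfrac12\bigl(1-\max_k\lambda_k\bigr).$$
Therefore $m$ lies within $O(L^2\sigma)=O(L^{-2})$ of one nominal vertex.

If the slope of variable $i$ is near $\Pi(10i\pm4)$, declare the literal $10i\pm3$ false and the opposite literal true. Suppose that the slope of clause $j$ is near the point $\Pi(10i\pm3)$ of a false literal. Variable $i$ and helper $(i,\pm)$ satisfy (11) with $\vartheta=O(L^{-2})$. Up to errors $O(L^{-2})$, both triangles in Lemma 3.1 have the vertices
$$\Pi(10i\pm4)-\Pi(10i\pm3),\qquad a_i^\pm-\Pi(10i\pm3),\qquad(0,i-n-j).$$
The first two have abscissas $\pm1$ and $\mp1$, and their midpoint has positive ordinate. The third has negative ordinate. So $0$ is an interior point of this triangle. Its vertices are integer points of size $O(L)$, so it contains $(c/L)\mathbb B$.

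Lemma 3.1 again gives a contradiction. Thus every clause has a true literal.

*A satisfying assignment gives a loose selection.* Choose the slopes as follows:

- $f_s^-$ and $f_s^++(0,\theta/2)$ for floor $s$;
- $\Pi(10i\pm4)+(0,\theta/2)$ for variable $i$, with the sign of its false literal;
- $a_i^\pm$ for the helpers;
- $\Pi(x)+(0,j\theta/L)$ for clause $j$, where $x$ represents one of its true literals.

Divide the rays into groups. The two rays of each floor form a group. Each variable ray forms a group with the helper of the same sign. Every other ray is a group by itself. Each two-ray group is loose, because its difference of bases and its difference of slopes are linearly independent.

It suffices to find affine functions $\Phi_G$, with gradients $W_G$, such that
$$\Phi_G(m)>\Phi_{G'}(m),\qquad\langle W_G-W_{G'},p-p'\rangle>0\tag{12}$$
whenever $(p,m)$ and $(p',m')$ are rays in different groups $G$ and $G'$. Indeed, adding to $\Phi_G$ a small positive multiple of each function witnessing looseness within $G$ then gives (9).

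For a floor group, put $\Lambda_G=0$. For any other group, let $x_G$ be the abscissa of the slope of its variable ray, or of its only ray, and define the affine function
$$\Lambda_G(x,z)=H(x,z)-(x-x_G)^2=z+2x_Gx-x_G^2.$$
At floor slopes, $H\le-\sigma$. At a slope $(x,z)$ of a non-floor group $G$, we have $\Lambda_G\ge L^{-7}$, and $x_G$ is the unique nearest point to the integer $x$ among the integers $x_{G'}$. For a paired helper, this holds because no clause chose a false literal. Consequently, at every slope $m$ of $G$,
$$\Lambda_G(m)\ge\Lambda_{G'}(m)+L^{-7}\quad\text{whenever }\Lambda_{G'}\ne\Lambda_G.\tag{13}$$

Groups that share a function $\Lambda_G$ are either all the floors, or clause rays that chose the same literal. In each such class, the ordinates of the slopes increase strictly with the level $\beta_G$. Take a convex piecewise affine function of $z$, with derivatives $\beta_G$ and breakpoints strictly between the ordinates of consecutive groups. Its pieces have the form $\beta_Gz-\gamma_G$, and we may take $\gamma_G=O(L^6)$. Each piece is strictly the largest at the slopes of its own group. For a class with one group, take $\gamma_G=0$. Set
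$$\Phi_G(x,z)=\Lambda_G(x,z)+\alpha(\beta_Gz-\gamma_G).$$
The added term is $O(L^{-8})$ at all selected slopes. Together with (13), this proves the first inequality in (12).

The gradient $W_G$ equals $(0,\alpha\beta_G)$ for a floor and $(2x_G,1+\alpha\beta_G)$ otherwise. For groups of different levels, therefore,
$$\langle W_G-W_{G'},p-p'\rangle\ge\alpha-O(\mu L^2)>0.$$
Two groups of equal level are a variable pair $G$, of sign $\pm$, and the opposite helper $G'$. Here $W_G-W_{G'}=(\pm12,0)$. The bases in $G$ have abscissas $0$ and $\pm2\mu$, while the base in $G'$ has abscissa $\mp2\mu$. So (12) holds in this case too.

Finally, the data and the selected slopes have polynomial bit length, uniformly over all assignments. By Theorem 3.2(c), we can compute $R$ and $\rho$ in polynomial time so that the pits are disjoint and $\Omega_{R,\rho}$ is a regular solution set whenever the formula is satisfiable. If the formula is unsatisfiable, Theorem 3.2(a) shows that $\Omega_{R,\rho}$ is not a solution set at all. □

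## 4. Conclusions

We have characterized the $C^1$ bodies in $\mathbb R^d$, $d\ge3$, that arise as the set (1) with a Lipschitz map $\psi$. We have also shown that recognizing solution sets is NP-hard already for polyhedra in $\mathbb R^3$, under exactly the hypotheses that [15] places on $\psi$, $\mathcal A$ and $\mathcal B$.

For a merely continuous $\psi$, Theorem 3.1 describes only a dense class of the compact solution sets, and it does not cover infinite dimensions. We do not know whether every solution set with $C^\infty$ boundary is regular.
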